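# A Short Proof of Debiasedness for Density Estimators of Local Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

With a binary instrument and no defiers, the outcome density among compliers is identifiable. Jung, Tian and Bareinboim [7] proposed a kernel estimator of this density. Their main theorem says that it attains the usual kernel rate, up to a product of nuisance errors. We prove that theorem from one algebraic identity, checked on the two values of the instrument. The identity writes each summand of the estimator as a complier's kernel term plus a product of two conditionally independent factors. The product of nuisance errors then appears because the expectation factors. The proof needs no identification formula, influence function or estimating-equation theory. The same identity gives the divergence bound of [7] and a corrected form of its model-based theorem, which we show is false as printed.

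## 1 Introduction

An investigator can often randomize the offer of a treatment but not its receipt. The offer is then an instrumental variable (IV). For example, eligibility for a 401(k) plan ($Z$) influences participation ($X$), and is assumed to affect assets ($Y$) only through participation, given covariates ($W$). Such data are informative about *compliers*, who take the treatment exactly when it is offered [6, 1].

The density of their potential outcome is called the *local treatment effect (LTE)* density. Jung, Tian and Bareinboim [7] estimate it by a double/debiased machine learning (DML) kernel estimator, KLTE. We take their Theorem 1, the rate at which KLTE converges to this density, as their main theorem. Their proof identifies the target, derives an influence function and an orthogonal score, and applies a general lemma on estimating equations. It then bounds a semiparametric variance formula and expands a remainder.

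Our goal is to prove the theorem without these steps. We show that, for each unit, the summand in the numerator of KLTE equals

$$\mathbb 1\{\text{complier}\}\cdot\text{kernel}\;+\;(\text{signed weight})\cdot(\text{residual}).$$

The first term is what an analyst who could recognize compliers would average. Given $W$, the weight depends only on $Z$ and the residual is independent of $Z$. Their conditional means are, respectively, a rescaled propensity error and a regression error. Beyond this identity we use only Cauchy–Schwarz, Chebyshev and Taylor.

We obtain Theorem 1 of [7] in full, with no restriction on the bandwidth and with weaker consistency requirements. As in the original proof, the fitted propensity must stay away from 0 and 1. Sec. 5 shows that this condition cannot be dropped. We also prove Theorems 2 and 3 of [7], after changes to their statements that we describe where they occur.

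### 1.1 Related work

**DML estimators for compliers.** The doubly robust complier score is due to Tan [14]; see [4, 12, 13] for extensions and DML analyses. The product form of its bias is well known [11], and [5] gives a general finite-sample DML theorem. These analyses begin with a functional of the observed law. We work with potential outcomes throughout, so identification and the product bias come from the same line.

**Causal density estimation.** Under ignorability, the doubly robust kernel estimator was proposed in [10] and analyzed by Kim, Kim and Kennedy [9], which is the closest earlier work. Their Theorem 3.1 expands around the summand with true nuisances. An earlier arXiv version (Claim E.2 and Lemma E.6) instead bounds the bias and second moment of the fitted summand, as [3] does for other functionals. We borrow this step.

We know of no second proof of Theorem 1 of [7]. The shortest one we can assemble from the literature first identifies the target as a ratio involving four adjusted means. It then applies the calculation of [9] to each mean and takes the ratio. Our proof keeps the ratio step, but needs neither the identification step nor the arm-by-arm calculation. Sec. 4 follows the outline of [8] and [15, Thm. 5.31].

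**Design-based adjustment.** Identity (3) below is not ours. With known assignment probabilities, it underlies the LOOP estimator of Wu and Gagnon-Bartsch [16]; see also [2]. Our contribution is to use it with a *fitted* instrument propensity, where it supplies almost the whole proof.

## 2 LTE estimation – Problem setup

The variables $Z$ and $X$ are binary, and $Y$ lies in a bounded set $\mathcal Y\subset\mathbb R^d$. Nuisances are fitted on a sample $\mathcal D'$, and $\mathbb E_{\mathcal D}$ is the average over an independent i.i.d. sample $\mathcal D$ of size $n$. The expectation $\mathbb E_P$ and the $L^2(P)$ norm $\|\cdot\|$ refer to a fresh unit, with fitted functions held fixed. We write $|F|_p$ for the Lebesgue $L^p(\mathcal Y)$ norm.

**LTE with IV.** The counterfactuals $X_z$ and $Y_x$ of the IV model in [7] satisfy (Appendix A)

$$X=X_Z,\qquad Y=Y_X,\qquad Z\perp\!\!\!\perp (X_0,X_1,Y_0,Y_1)\mid W. \tag{1}$$

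Let $C=\{X_1>X_0\}$ be the complier event, with $c=P(C)>0$. The target $\psi$ is the density of $Y_1$ given $C$, and $\psi[F]=\int F\psi$. The case of $Y_0$ follows by relabeling (Appendix A).

**Nuisances.** These are

$$\pi_z=P(Z=z\mid W),\qquad \theta_z[F]=\mathbb E[F(Y)X\mid Z=z,W],\qquad \xi_z=\theta_z[1].$$

Hats denote fits. Fitted probabilities of complementary events sum to one.

**Assumption 1 (Monotonicity).** $X_1\ge X_0$.

**Assumption 2 (Positivity).** $\pi_z>0$, and $L\equiv\operatorname{ess\,sup}\,1/(\hat\pi_0\hat\pi_1)=O_P(1)$.

**Assumption 3 (Boundedness).** $\psi$ is bounded, and $p(y\mid x,z,w)\le b$ for a constant $b$.

Positivity is printed in [7] only for the true probabilities. The proof of Lemma 3 there also invokes it to discard the factor $1/\hat\pi_z$, and Assumption 2 records that use.

All proofs are in Appendix B.

## 3 Kernel-smoothing-based approach

Let $K$ be a probability density on $\mathbb R$ with mean zero, variance $\kappa_2<\infty$ and $\int K^2<\infty$. Put

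$$K_{h,y}(y')=h^{-d}\prod_{j=1}^d K\big((y_j-y'_j)/h\big),\qquad \psi_h(y)=\psi[K_{h,y}].$$

For a function $F$ on $\mathcal Y$ and a pair $u=(u_0,u_1)$ of functions of $W$, define

$$A=\frac{2Z-1}{\hat\pi_Z}=\frac{Z-\hat\pi_1}{\hat\pi_0\hat\pi_1},\qquad S(F,u)=A\{F(Y)X-u_Z\}+u_1-u_0 .$$

**Definition 1 (KLTE estimator [7, Def. 1]).**

$$\hat\psi_h(y)=\frac{N(y)}{\hat c},\qquad N(y)=\mathbb E_{\mathcal D}\,S(K_{h,y},\hat\theta[K_{h,y}]),\qquad \hat c=\mathbb E_{\mathcal D}\,S(1,\hat\xi). \tag{2}$$

For any pair $v=(v_0,v_1)$, let $\langle v\rangle=\hat\pi_0v_1+\hat\pi_1v_0$. This is an average in which each arm receives the *other* arm's weight. The identity behind the proof is

$$v_1-v_0=A\,(v_Z-\langle v\rangle). \tag{3}$$

We apply it once to the regressions and once to the counterfactuals.

**Lemma 1 (Two forms of the summand).** *Let $T_z=F(Y_1)X_z$. Then*

$$S(F,u)=A\{F(Y)X-\langle u\rangle\}=\mathbb 1_C\,F(Y_1)+A\,\langle T-u\rangle. \tag{4}$$

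The first form controls the second moment, and the second controls the mean. Write $\rho=\|\hat\pi_1-\pi_1\|=\|\hat\pi_0-\pi_0\|$.

**Lemma 2 (Error of one average).** *Let $F\in L^2(\mathcal Y)$ and $u$ be fixed given $\mathcal D'$. Put $S=S(F,u)$ and $e=\sum_z\|u_z-\theta_z[F]\|$, assumed finite. Then*

$$|\mathbb E_PS-c\,\psi[F]|\le L\rho e, \tag{5}$$

$$\mathbb E\big[(\mathbb E_{\mathcal D}S-c\,\psi[F])^2\mid\mathcal D'\big]^{1/2}\le L\Big(\rho e+\frac{\sqrt b\,|F|_2+b\,|F|_1+e}{\sqrt n}\Big). \tag{6}$$

### 3.1 Asymptotic convergence

The smoothing bias is $B_y\equiv\psi_h(y)-\psi(y)$. Its expansion is classical, and we prove it for completeness.

**Lemma 3 (Smoothing bias).** *If $\psi$, as a density on $\mathbb R^d$, is twice differentiable at $y$, then*

$$B_y=\tfrac12h^2\kappa_2\operatorname{tr}\nabla^2\psi(y)+O(h^2).$$

*The remainder is $o(h^2)$ as $h\to0$.*

Define

$$e_y=\sum_z\|\hat\theta_z[K_{h,y}]-\theta_z[K_{h,y}]\|,\qquad e_\xi=\sum_z\|\hat\xi_z-\xi_z\|,\qquad R_2^k=\rho\,(e_y+e_\xi).$$

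The last quantity is exactly the remainder in [7, Eq. (13)].

**Theorem 1 (Convergence rate of $\hat\psi_h$ to $\psi$; [7, Thm. 1]).** *Fix $y\in\mathcal Y$. Suppose that $\rho$, $e_y$ and $e_\xi$ are $o_P(1)$, or merely that $e_y+e_\xi=O_P(1)$ and $\rho e_\xi=o_P(1)$. Then, for every sequence of bandwidths $h>0$,*

$$\hat\psi_h(y)-\psi(y)=O_P\Big(1/\sqrt{nh^d}+R_2^k+1/\sqrt n\Big)+B_y .$$

Balancing $h^2$ against $1/\sqrt{nh^d}$ gives the debiasedness property.

**Corollary 1 (Debiasedness).** *Let $\psi$ be twice differentiable at $y$, and let $h\asymp n^{-1/(d+4)}$. If $\rho$, $e_y$ and $e_\xi$ are $O_P((nh^d)^{-1/4})$, then $\hat\psi_h(y)-\psi(y)=O_P(n^{-2/(d+4)})$.*

Because (6) is a moment bound, it can be integrated over $y$. Let $D_f(p,q)=\int_{\mathcal Y} f(p,q)\,q$, where $f$ is differentiable and $f(p,p)=0$. The mean value theorem gives

$$f(\psi,\hat\psi_h)\,\hat\psi_h=\omega\cdot(\hat\psi_h-\psi),\qquad \omega=\hat\psi_h\,\partial_2f(\psi,\psi^*),$$

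with $\psi^*(y)$ between $\psi(y)$ and $\hat\psi_h(y)$. Theorem 2 of [7] assumes that $\omega$ is finite and that the nuisances are consistent for all $y$. We read both conditions as uniform in $y$, as the integration in its proof requires, and we put $B_y$ in absolute value. The hypotheses below are implied by that reading.

**Theorem 2 (Convergence rate in divergence).** *Suppose that $\sup_ye_y+e_\xi=O_P(1)$, $\rho e_\xi=o_P(1)$ and $|\omega|_2=O_P(1)$. Then both $|\hat\psi_h-\psi|_2$ and $D_f(\psi,\hat\psi_h)$ are*

$$O_P\Big(\sup_{y\in\mathcal Y}\{R_2^k+|B_y|\}+1/\sqrt{nh^d}+1/\sqrt n\Big).$$

## 4 Model-based approach

The second estimator in [7] targets the minimizer $\beta_0$ of $D_f(\psi,g(\cdot;\beta))$ over a finite-dimensional model $g$. Nothing in Sec. 3 depends on this section. Put

$$\bar m(y;\beta,p)=\partial_\beta\{f(p,g(y;\beta))\,g(y;\beta)\},\qquad m(\beta,\psi)=\int_{\mathcal Y}\bar m(y;\beta,\psi(y))\,dy.$$

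As in [7], $\beta_0$ satisfies $m(\beta_0,\psi)=0$.

Let $q_z(y,W)=p(y\mid X=1,z,W)\,\xi_z$, so that $\theta_z[F]=\int Fq_z\,dy$. A fit $\hat q_z$ gives $\hat\theta_z[F]=\int F\hat q_z\,dy$, together with the plug-in quantities

$$\tilde c=\mathbb E_P[\hat\xi_1-\hat\xi_0],\qquad \tilde\psi(y)=\frac{\mathbb E_P[\hat q_1(y,W)-\hat q_0(y,W)]}{\tilde c},\qquad \tilde R_\beta(y)=\partial_p\bar m(y;\beta,\tilde\psi(y)).$$

**Definition 2 (MLTE estimator [7, Def. 3]).** The estimator $\hat\beta$ satisfies $\mathbb E_{\mathcal D}\hat\varphi_{\hat\beta}=o_P(n^{-1/2})$, where

$$\hat\varphi_\beta=m(\beta,\tilde\psi)+\big\{S(\tilde R_\beta,\hat\theta[\tilde R_\beta])-\tilde\psi[\tilde R_\beta]\,S(1,\hat\xi)\big\}/\tilde c .$$

Let $\phi$ be this score at $\beta_0$, with every nuisance at its true value.

Theorem 3 of [7] measures the regression error by $\|\hat\theta_z[H]-\theta_z[H]\|$ for a single envelope $H$. Errors can cancel inside that integral, and the statement is then false (Example 2). The proof in [7] treats such quantities as weighted $L^2$ norms. We adopt that meaning and set

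$$\|v\|_H^2=\mathbb E_P\int_{\mathcal Y}H(y)^2v(y,W)^2dy,\qquad \delta=e_\xi+\sum_z\|\hat q_z-q_z\|_H .$$

**Theorem 3 (Convergence rate of $\hat\beta$, corrected).** *Suppose that:*

1. *$\partial_p\bar m$ is bounded and $|\partial_p^2\bar m|\le H(y)$, where $1\le H\in L^2(\mathcal Y)$.*
2. *$\hat\beta-\beta_0$, $\rho$ and $\delta$ are $o_P(1)$.*
3. *There is a nonsingular matrix $M$ such that, for each $r_n\to0$ and uniformly in $|\beta-\beta_0|\le r_n$,*
$$(\mathbb E_{\mathcal D}-\mathbb E_P)(\hat\varphi_\beta-\hat\varphi_{\beta_0})=o_P(n^{-1/2}),\qquad \mathbb E_P(\hat\varphi_\beta-\hat\varphi_{\beta_0})=(M+o_P(1))(\beta-\beta_0).$$

*Then*

$$\hat\beta-\beta_0=-M^{-1}\mathbb E_{\mathcal D}\phi+o_P(n^{-1/2})+O_P(\rho\delta+\delta^2).$$

Up to constants, $\rho\delta+\delta^2$ is the remainder $R_2^m$ of [7] in the corrected norm. Nuisance rates of $n^{-1/4}$ therefore give a $\sqrt n$ rate. Condition 3 replaces the Donsker and differentiability hypotheses, which [7] states for each fixed nuisance but uses along a sequence of fitted ones. We assume this uniform form and do not claim that it follows from the printed one.

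## 5 Illustrative examples

Two examples explain why Assumption 2 and the corrected norm are needed. The constructions are in Appendix C.

**Example 1 (Unbounded fitted weights).** Without the bound on $L$, KLTE can be inconsistent for $\psi_h(y)$ even though $h=1$, $\rho\le n^{-1/2}$ and both regressions are exact.

**Example 2 (A single envelope is not enough).** The printed hypotheses of [7, Thm. 3] can hold with the printed remainder equal to zero, while $\hat\beta-\beta_0$ has exact order $n^{-1/4}$.

## 6 Conclusion

KLTE is the ordinary kernel density estimator on the compliers, with an average of conditionally independent products added to its numerator and denominator (Lemma 1). Its convergence rate follows from a single moment bound (Lemma 2). The argument relies on sample splitting, monotonicity and a binary instrument, as in the original setting. For the model-based estimator, the same bound handles the nuisance remainder, while regularity in $\beta$ remains a separate hypothesis.

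# Appendix

## A IV settings and LTE

**Counterfactuals.** The IV graph corresponds to the structural equations

$$W=f_W(U),\quad Z=f_Z(W,U_Z),\quad X=f_X(Z,W,U),\quad Y=f_Y(X,W,U),$$

with $U_Z$ independent of $U$. The variables $W$, $X_z=f_X(z,W,U)$ and $Y_x=f_Y(x,W,U)$ are functions of $U$ alone. This gives (1).

**The untreated outcome.** Replace $(Z,X)$ by $(1-Z,1-X)$. This preserves monotonicity and $C$, and turns the numerator in [7] for $x=0$ into that of (2). The denominator is unchanged: $A$ and $X-\hat\xi_Z$ both change sign, and $\hat\xi_1-\hat\xi_0$ stays the same.

## B Proofs

### B.1 Proofs for Sec. 3

**Proof of Lemma 1.** We have

$$v_1-\langle v\rangle=\hat\pi_1(v_1-v_0),\qquad v_0-\langle v\rangle=-\hat\pi_0(v_1-v_0),$$

which is (3) for $Z=1$ and $Z=0$. Taking $v=u$ gives the first form in (4). Next, $T_Z=F(Y)X$ by (1), and $T_1-T_0=\mathbb 1_CF(Y_1)$ by monotonicity. Taking $v=T$ therefore gives $\mathbb 1_CF(Y_1)=A\{F(Y)X-\langle T\rangle\}$. Subtract this from the first form. ∎

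**Proof of Lemma 2.** Condition on $\mathcal D'$ and write $\theta_z=\theta_z[F]$. Given $W$, the pair $T$ is independent of $Z$. Hence $\mathbb E[T_z\mid W]=\mathbb E[T_z\mid Z=z,W]=\theta_z$, and

$$\mathbb E[A\langle T-u\rangle\mid W]=\mathbb E[A\mid W]\;\mathbb E[\langle T-u\rangle\mid W]=\frac{\pi_1-\hat\pi_1}{\hat\pi_0\hat\pi_1}\,\langle\theta-u\rangle .$$

We also have $\mathbb E[\mathbb 1_CF(Y_1)]=c\,\psi[F]$ and $\|\langle\theta-u\rangle\|\le e$. The second form in (4) and Cauchy–Schwarz now give (5).

Assumption 3 gives $\|F(Y)\|\le\sqrt b\,|F|_2$ and $|\theta_z|\le b\,|F|_1$. Since $|A|\le L$, the first form in (4) yields

$$\|S\|\le L(\sqrt b\,|F|_2+b\,|F|_1+e).$$

The average $\mathbb E_{\mathcal D}S$ has bias bounded by (5) and variance at most $\|S\|^2/n$. This proves (6). ∎

**Proof of Lemma 3.** Let $\zeta$ have $d$ independent coordinates with density $K$, so that $\psi_h(y)=\mathbb E\,\psi(y-h\zeta)$. Write

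$$\psi(y+v)=\psi(y)+v^\top\nabla\psi(y)+\tfrac12v^\top\nabla^2\psi(y)\,v+|v|^2r(v).$$

By Taylor's theorem, $r(v)\to0$ as $v\to0$. Since $\psi$ is bounded, $r$ is bounded on all of $\mathbb R^d$. Using $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta^\top=\kappa_2I$, we get

$$B_y=\tfrac12h^2\kappa_2\operatorname{tr}\nabla^2\psi(y)+h^2\,\mathbb E[|\zeta|^2r(-h\zeta)].$$

The last expectation is bounded in $h$, and tends to zero with $h$ by dominated convergence. ∎

**Proof of Theorem 1.** We have $|K_{h,y}|_1\le1$ and $|K_{h,y}|_2^2\le h^{-d}(\int K^2)^d$. Apply (6) with $F=K_{h,y}$ and with $F=1$. Chebyshev's inequality, conditionally on $\mathcal D'$, gives

$$N(y)-c\,\psi_h(y)=O_P\big(\rho e_y+1/\sqrt{nh^d}+1/\sqrt n\big),\qquad \hat c-c=O_P\big(\rho e_\xi+1/\sqrt n\big).$$

In particular, $\hat c\to c>0$ in probability. Since $0\le\psi_h\le\sup\psi$, the theorem follows from

$$\hat\psi_h(y)-\psi(y)=\frac{\{N(y)-c\,\psi_h(y)\}-\psi_h(y)(\hat c-c)}{\hat c}+B_y. \tag{7}$$

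∎

**Proof of Corollary 1.** Each of $1/\sqrt{nh^d}$, $R_2^k$, $1/\sqrt n$ and $B_y=O(h^2)$ is $O_P(n^{-2/(d+4)})$. ∎

**Proof of Theorem 2.** Square (6) with $F=K_{h,y}$ and integrate over the bounded set $\mathcal Y$. Tonelli's theorem and the conditional Markov inequality give

$$|N-c\,\psi_h|_2=O_P\big(\rho\sup_ye_y+1/\sqrt{nh^d}+1/\sqrt n\big).$$

The denominator $\hat c$ does not depend on $y$ and obeys the bound in the preceding proof of Theorem 1. Taking $L^2(\mathcal Y)$ norms in (7) therefore bounds $|\hat\psi_h-\psi|_2$ as claimed. Finally, $|D_f(\psi,\hat\psi_h)|\le|\omega|_2\,|\hat\psi_h-\psi|_2$. ∎

### B.2 Proofs for Sec. 4

**Proof of Theorem 3.** Vectors are treated coordinatewise. Write $\tilde R=\tilde R_{\beta_0}$ and $R(y)=\partial_p\bar m(y;\beta_0,\psi(y))$.

Taking means in $T_1-T_0=\mathbb 1_CF(Y_1)$ shows that $c=\mathbb E_P[\xi_1-\xi_0]$ and that $c\psi=\mathbb E_P[q_1-q_0]$ almost everywhere. By Jensen's inequality, $|\tilde c-c|\le\delta$ and $\|\tilde c\tilde\psi-c\psi\|_H\le\delta$. Since $\|\psi\|_H<\infty$, it follows that $\|\tilde\psi-\psi\|_H=O_P(\delta)$. By Cauchy–Schwarz, both $\|\hat\theta_z[\tilde R]-\theta_z[\tilde R]\|$ and $\Delta\equiv\psi[\tilde R]-\tilde\psi[\tilde R]$ are $O_P(\delta)$.

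*Mean of the score.* Inequality (5), and a Taylor expansion of $\bar m$ in $p$, give respectively

$$\mathbb E_P\hat\varphi_{\beta_0}=m(\beta_0,\tilde\psi)+(c/\tilde c)\Delta+O_P(\rho\delta),$$

$$0=m(\beta_0,\psi)=m(\beta_0,\tilde\psi)+\Delta+O(\|\tilde\psi-\psi\|_H^2).$$

Subtracting, and using $c/\tilde c-1=O_P(\delta)$, we obtain $\mathbb E_P\hat\varphi_{\beta_0}=O_P(\rho\delta+\delta^2)$.

*Fluctuation of the score.* Recall that $L=O_P(1)$ and $\rho=o_P(1)$. For some constant $L_0$, there are thus realizations of $\hat\pi$ with $L\le L_0$ arbitrarily close to $\pi$ in $L^2$. Hence $\pi_0\pi_1\ge1/L_0$ almost surely. The true weight $A^*$ is therefore bounded, and $\|A-A^*\|\le LL_0\rho$. So $\phi$ is bounded, and (5) at the true nuisances gives $\mathbb E_P\phi=0$.

Condition 1 gives $|\tilde R-R|\le H|\tilde\psi-\psi|$. By Assumption 3, both $\|\tilde R(Y)-R(Y)\|$ and $\|\theta_z[\tilde R-R]\|$ are then $O_P(\delta)$. Thus every function in $\hat\varphi_{\beta_0}$ converges in $L^2(P)$ to its true value, and every scalar converges too. The only products of two functions have the form $A\hat G$, where the limit $G$ is bounded. They satisfy

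$$\|A\hat G-A^*G\|\le L\|\hat G-G\|+\|A-A^*\|\sup|G|.$$

Therefore $\|\hat\varphi_{\beta_0}-\phi\|=o_P(1)$. Conditional Chebyshev now yields

$$\mathbb E_{\mathcal D}\hat\varphi_{\beta_0}=\mathbb E_{\mathcal D}\phi+O_P(\rho\delta+\delta^2)+o_P(n^{-1/2}).$$

*Solving the equation.* By Definition 2 and Conditions 2 and 3,

$$(M+o_P(1))(\hat\beta-\beta_0)=-\mathbb E_{\mathcal D}\hat\varphi_{\beta_0}+o_P(n^{-1/2}).$$

Invert the matrix and use $\mathbb E_{\mathcal D}\phi=O_P(n^{-1/2})$. ∎

## C Details of the examples

Both examples use the following mutually independent variables:

- $W$ is uniform on $(0,1)$.
- $Z$ is a fair coin.
- The unit is a complier, an always-taker or a never-taker, each with probability $1/3$.
- $Y=Y_0=Y_1$ has a smooth symmetric density $\psi$ supported on $\mathcal Y=[-1,1]$, with variance $\sigma^2$.

Then $c=1/3$, $\xi_1=2/3$, $\xi_0=1/3$ and $q_z=\xi_z\psi$.

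### C.1 Example 1

Take $K$ Gaussian, $h=1$, $y=0$ and exact regressions, so that $R_2^k=0$. For $n\ge2$, let $\hat\pi_1=n^{-2}$ on $\{W<1/n\}$ and $\hat\pi_1=1/2$ elsewhere. Then $\rho\le n^{-1/2}$. Because $\theta_z=\psi_h(0)\xi_z$,

$$\hat\psi_h(0)-\psi_h(0)=\frac{\mathbb E_{\mathcal D}[AX\{K(Y)-\psi_h(0)\}]}{\mathbb E_{\mathcal D}[A(X-\xi_Z)]+1/3}.$$

Consider the event that exactly one unit $i$ has $W_i<1/n$, and that this unit has $Z_i=X_i=1$. Its probability tends to $\exp(-1)/3$, and it is independent of the outcomes. On this event $A_i=n^2$, and all other weights are $\pm2$. The ratio is then $3\{K(Y_i)-\psi_h(0)\}+O(1/n)$, which does not tend to zero in probability.

### C.2 Example 2

Take the KL divergence and $g(y;\beta)=\exp\{\beta y-\Lambda(\beta)\}$ on $[-1,1]$, where $\Lambda$ is the log normalizer. Then $\bar m=p\{\Lambda'(\beta)-y\}$, $\beta_0=0$ and $M=\Lambda''(0)=1/3$. Since $|\partial_p\bar m|\le2$ and $\partial_p^2\bar m=0$, the envelope $H\equiv1$ is admissible in [7].

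Let $a=n^{-1/8}/4$, and use the consistent fits

$$\hat\pi_1=\tfrac12+a,\qquad \hat\xi=\xi,\qquad \hat q_z=\xi_z\,\psi(y)(1+ay).$$

Then $\hat\theta_z[H]=\xi_z=\theta_z[H]$, so the printed remainder is zero. Also $\hat\theta_z[F]=\xi_z\tilde\psi[F]$, so the regression terms cancel from the score:

$$\hat\varphi_\beta=\Lambda'(\beta)-a\sigma^2-3AX(Y-a\sigma^2).$$

The parameter enters only through the bounded deterministic term $\Lambda'(\beta)$. The Donsker and differentiability hypotheses therefore hold. Next,

$$3\,\mathbb E_P[AX]=\frac{2}{1+2a}-\frac1{1-2a}=1-6a+O(a^2).$$

The root of the empirical score thus satisfies $\Lambda'(\hat\beta)=6\sigma^2a^2+O(a^3)+O_P(n^{-1/2})$. Hence $\hat\beta=18\sigma^2a^2(1+o_P(1))$. The estimator is consistent, but its error has order $n^{-1/4}$, whereas the printed theorem asserts $O_P(n^{-1/2})$.
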